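\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{prob}{Problem}

\newcommand{\e}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\y}{\mathrm{y}}

\begin{document}
\title{The Bias Amplitude Needed to Detect Link Faults in Diffusively-coupled Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A constant edge bias taken from the cycle space leaves the steady-state of a diffusively-coupled network unchanged until a link fails. Sharf and Zelazo showed that on a 2-connected graph, a random bias of this kind reveals link faults when measurements are exact. We study how large the bias must be when the measurements carry bounded noise. The relevant quantity is the least amplitude $A_r(\G)$ of a circulation for which every nonempty proper set of at most $r$ edges is unbalanced by at least one at some vertex. Up to factors depending on the steady-state slopes and the nominal load, this amplitude suffices for passive networks with bounded slopes, and is necessary for scalar control-affine agents with static controllers. We prove that the worst case of $A_r$ over 2-connected graphs of maximum degree $\Delta$ is $\Theta(\min\{r,\Delta\})$. On the complete graph, we prove that $A_r(K_n)=\Theta(r^{1/4})$ once $n$ is large enough in terms of $r$, so no connectivity assumption makes the amplitude bounded. If the number of faults is unrestricted, the amplitude needed on $K_n$ lies between $n^{1/4-o(1)}$ and $O(n^{1/2})$, and the exponent $1/2$ is exact among biases with bounded peak-to-average ratio. A case study shows that a Gaussian bias can be exponentially worse than a designed one.
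\end{abstract}

\section{Introduction}
A multi-agent system can lose communication links without any visible change in its behavior. For example, if the agents already agree, then the links carry no signal, and removing some of them has no effect on the outputs. The loss is noticed only later, when the links are needed. A monitor that is meant to find such faults must therefore excite the links, preferably without disturbing the task of the network.

Link faults in linear networks have been studied using jumps in the derivatives of the outputs \cite{Rahimian}, generic detectability \cite{Zhang}, and discernibility of topologies \cite{Fattore}. For nonlinear networks, Sharf and Zelazo \cite{SZ} proposed adding a constant bias to the output of each edge controller. If the bias is a circulation, it cancels at every agent and the control goal is preserved. They proved that on a 2-connected graph, a random circulation is almost surely an \emph{edge-indication vector}, meaning that each faulty version of the network with at least one working link has a steady-state different from the nominal one. The result holds for any number of faults and for networks of any size. However, it does not bound the distance between the steady-states, and this distance decides whether a noisy sensor can see the fault.

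The quantitative question is one about flows. A single fault is visible if the bias on the link is large, which leads to nowhere-zero flows \cite{Tutte,Seymour}. Several faults are visible if their biases do not cancel, which leads to minimal zero-sum sequences \cite{Lambert,Plagne}. The closest result on flows that we know of is that of Luko\v{t}ka \cite{Lukotka}, who gave a bound linear in the maximum degree for flows in which adjacent edges have different absolute values. That condition concerns pairs of edges at one vertex, whereas ours concerns arbitrary sets of edges. We are not aware of earlier bounds on the amplitude needed to detect several link faults by a circulation.

We aim to find how far the detection theorem of \cite{SZ} can be strengthened in this direction. Let $A_r(\G)$ be the least amplitude of a circulation that gives a unit imbalance for every set of at most $r$ faults, other than the loss of all links (Definition \ref{def.A}). We show the following.
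\begin{enumerate}
\item[i)] Every 2-connected graph of maximum degree $\Delta$ has $A_r(\G)\le 12\min\{\Delta,2r+2\}$, regardless of the number of agents. The graph $K_{2,\Delta}$ shows that the order of this bound is optimal.
\item[ii)] Complete graphs have $A_r(K_n)=O(\min\{r^{1/4},n^{1/2}\})$, and $A_r(K_n)\ge r^{1/4}/15$ for $n\ge n_0(r)$. In the latter range, integer biases need amplitude at least $\sqrt{r/3}$, so the optimal order is reached only by non-integer ones.
\item[iii)] For an unrestricted number of faults, $A_\infty(K_n)\ge n^{1/4-o(1)}$. Biases with bounded peak-to-average ratio need amplitude $n^{1/2-o(1)}$, which matches the construction in ii).
\end{enumerate}
Thus a noise-tolerant version of the theorem of \cite{SZ}, for any number of faults, must depend on the size of the network even if all pairs of agents are linked. We do not determine the exponent in iii) for general biases.

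The paper is organized as follows. Section \ref{sec.back} recalls the network model, and Section \ref{sec.prob} reduces detection under noise to the study of $A_r$. Sections \ref{sec.two} and \ref{sec.complete} treat 2-connected graphs and complete graphs. Section \ref{sec.case} compares random and designed biases. Two technical proofs are given in the appendix.

\paragraph*{Notations}
Graphs $\G=(\V,\EE)$ are finite and simple, with $n=|\V|\ge3$. Each edge has an orientation. The incidence matrix $\E$ has a column $\E_e$ for each edge, with $+1$ at the tail and $-1$ at the head. A \emph{circulation} is a vector $\w\in\ker\E$. Flows with values in $\Z_N$ are defined by the same equation modulo $N$. For $F\subseteq\EE$, the \emph{imbalance} of $F$ is $\partial_F\w=\sum_{e\in F}\w_e\E_e$. It does not change if an edge is reversed and its value negated. The entries of an imbalance sum to zero, and a circulation has $\partial_{\EE\setminus F}\w=-\partial_F\w$. The norm $\|\cdot\|$ is always the maximum norm.

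\section{Diffusively-Coupled Networks\\ with Edge Biases}\label{sec.back}
We use the model of \cite{SZ}. Each vertex $i$ carries a SISO agent with input $u_i$ and output $y_i$, and each edge $e$ carries a SISO controller with input $\zeta_e=\E_e^\top y$ and output $\mu_e$. Their steady-state input-output relations are denoted by $k_i$ and $\gamma_e$. Given a bias $\w\in\R^{\EE}$ and a set $F$ of failed links, the loop is closed by
\[
u=-\sum_{e\notin F}\E_e(\mu_e+\w_e).
\]
When $k_i^{-1}$ and $\gamma_e$ are functions, the steady-state outputs are the zeros of
\begin{equation}\label{eq.Psi}
\Psi_F(\y)=k^{-1}(\y)+\sum_{e\notin F}\E_e\big(\gamma_e(\E_e^\top\y)+\w_e\big).
\end{equation}
A system is \emph{maximal equilibrium-independent passive} (MEIP) if it is passive with respect to each of its steady-state pairs, and its steady-state relation is maximally monotone. We need the following convergence result.

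\begin{thm}[\cite{BZA,SZ}]\label{thm.conv}
Suppose that the agents are MEIP and the controllers are output-strictly MEIP, or vice versa, and that $k_i^{-1},\gamma_e$ are functions. Then the output converges to a zero of $\Psi_F$.
\end{thm}

Let $\y^\star$ be the steady-state output with no bias and no faults. By \eqref{eq.Psi}, it remains a steady-state of the faultless network exactly when $\w$ is a circulation.

\section{Problem Formulation}\label{sec.prob}
A \emph{fault set} is a nonempty proper subset of $\EE$. As in \cite{SZ}, the loss of all links is excluded, since a circulation cannot reveal it. Throughout, $r$ is a positive integer or $\infty$.

\begin{prob}[Fault Detection under Noise]\label{prob}
The network starts at its faultless steady-state. Links may fail permanently, and those that ever fail form a fault set of size at most $r$. A monitor receives a signal $\hat y(t)$ with $\|\hat y(t)-y(t)\|\le\delta$. Find a circulation $\w$ and a monitor that eventually declares a fault if a link fails, and never declares one otherwise.
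\end{prob}

\subsection{Assumptions}
The first assumption is a quantitative form of Assumption 1 of \cite{SZ}.

\begin{assump}\label{as.1}
The hypotheses of Theorem \ref{thm.conv} hold, the functions $k_i^{-1},\gamma_e$ are $C^1$, and there are $\rho,\kappa>0$ such that for all $i$,
\[
\inf\,(k_i^{-1})'\ge\rho,\qquad \sup\,(k_i^{-1})'+2\sum_{e\ni i}\sup\gamma_e'\le\kappa .
\]
\end{assump}

The constant $\kappa$ does not depend on the graph if the controller gains are normalized by the maximum degree. We write $\mu^\star_e=\gamma_e(\E_e^\top\y^\star)$, and call $D=\max_i\sum_{e\ni i}|\mu_e^\star|$ the \emph{nominal load}. For example, $D=0$ if $\y^\star$ is a consensus and $\gamma_e(0)=0$. The next assumption is used only to rule out monitors that exploit transients.

\begin{assump}\label{as.2}
The controllers are static, $\mu_e=\gamma_e(\zeta_e)$. The agents are scalar systems $\dot x_i=-f_i(x_i)+q_i(x_i)u_i$, $y_i=h_i(x_i)$, where $f_i,q_i,h_i$ are $C^1$, $q_i>0$ and $h_i'>0$.
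\end{assump}

\subsection{From Sensor Noise to Imbalance}
\begin{defn}\label{def.A}
The \emph{margin} $\sigma_r(\w)$ of a circulation is the minimum of $\|\partial_F\w\|$ over all fault sets with $|F|\le r$. The \emph{detection amplitude} of $\G$ is
\[
A_r(\G)=\inf\{\|\w\|:\ \E\w=0,\ \sigma_r(\w)\ge1\}.
\]
\end{defn}
Single faults show that $\sigma_r(\w)\ge1$ forces $|\w_e|\ge1$ on every edge. In particular, $A_r(\G)\ge1$.

\begin{prop}\label{prop.red}
Let Assumption \ref{as.1} hold.
\begin{enumerate}
\item[i)] If $\sigma_r(\w)>2\kappa\delta+D$, then declaring a fault when $\|\hat y(t)-\y^\star\|>\delta$ solves Problem \ref{prob}.
\item[ii)] If Assumption \ref{as.2} also holds and $\sigma_r(\w)\le2\rho\delta-D$, then no monitor solves Problem \ref{prob} with the bias $\w$.
\end{enumerate}
\end{prop}
\begin{proof}
We have $\Psi_F(\y^\star)=-\partial_F(\w+\mu^\star)$ and $\|\partial_F\mu^\star\|\le D$. The map $\Psi_F$ is $\kappa$-Lipschitz. Hence, in case i), any zero of $\Psi_F$ is at distance more than $2\delta$ from $\y^\star$. By Theorem \ref{thm.conv}, the monitor eventually declares the fault. In a faultless run $y(t)=\y^\star$, so it stays silent.

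For ii), take $F$ attaining the margin, so that $\|\Psi_F(\y^\star)\|\le2\rho\delta$, and let all its links fail at time $0$. As $k_i^{-1}\circ h_i=f_i/q_i$, the outputs satisfy $\dot y_i=-h_i'q_i\,\Psi_F(y)_i$. Let $z=y-\y^\star$, and suppose that $z_i=\|z\|>2\delta$. Then $z_i\ge z_j$ for every neighbor $j$, so monotonicity of the $\gamma_e$ gives
\[
\Psi_F(y)_i\ge\Psi_F(\y^\star)_i+\rho z_i>0,
\]
and $\dot z_i<0$. The case $-z_i=\|z\|$ is symmetric. Thus $z$ never reaches the boundary of a cube of radius larger than $2\delta$, i.e., $\|z(t)\|\le2\delta$ for all $t$. The signal $\hat y=(y+\y^\star)/2$ is then an admissible measurement of both this run and the faultless one.
\end{proof}

Under both assumptions, scaling shows that the infimal amplitude for Problem \ref{prob} lies between $(2\rho\delta-D)A_r(\G)$ and $(2\kappa\delta+D)A_r(\G)$. The rest of the paper studies $A_r(\G)$.

\section{Detection Amplitude of\\ 2-Connected Graphs}\label{sec.two}
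\begin{thm}\label{thm.two}
Every 2-connected graph $\G$ of maximum degree $\Delta$ has an integer circulation with $\sigma_r(\w)\ge1$ and $\|\w\|\le12\min\{\Delta,2r+2\}$. On the other hand, for $\Delta\ge2$,
\[
A_r(K_{2,\Delta})\ge\tfrac12\min\{\lfloor r/2\rfloor,\Delta-1\}.
\]
Hence the largest value of $A_r$ over 2-connected graphs of maximum degree $\Delta$ is $\Theta(\min\{r,\Delta\})$.
\end{thm}

We use three classical results. First, a 2-connected graph has an \emph{st-numbering} $v_1,\dots,v_n$, in which $v_1$ and $v_n$ are adjacent and every other vertex has both an earlier and a later neighbor \cite{LEC}. Second, every bridgeless graph has a nowhere-zero $\Z_6$-flow \cite{Seymour}. Third, every $\Z_N$-flow is congruent modulo $N$ to an integer circulation with entries smaller than $N$ in absolute value \cite{Tutte}. We also need a lemma on splitting a flow at one vertex.

\begin{lem}\label{lem.split}
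Let $p$ be a prime, $\beta\in\Z_p$ and $d\ge1$. Suppose that $p>d$ or $p\ge2r+2$. Then there are $\psi_1,\dots,\psi_d\in\Z_p$ with sum $\beta$, such that $\sum_{j\in X}\psi_j\ne0$ for every nonempty proper $X\subset\{1,\dots,d\}$ with $\min\{|X|,d-|X|\}\le r$.
\end{lem}
\begin{proof}
Suppose first that $d<p$. If $\beta\ne0$, take $\psi_j=\beta/d$. If $\beta=0$, take $(1,\dots,1,1-d)$. In the latter case, one of $X$ and its complement consists of ones only, and their sums are opposite, so both are nonzero.

Now let $d\ge p\ge2r+2$. Sums of $d$ numbers from $\{1,2\}$ cover all residues. If $\beta=0$, take $\psi_j\in\{1,2\}$ with sum $0$. The smaller of $X$ and its complement has a sum in $[1,2r]$, so both sums are nonzero. If $\beta\ne0$, take $a_j\in\{1,2\}$ with sum $-1$ modulo $p$, and put $\psi_j=-\beta a_j$. Then $\sum_{j\in X}a_j$ is congruent to a number in $[1,2r]$ or in $[-2r-1,-2]$, and is again nonzero.
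\end{proof}

The bias is produced by Algorithm \ref{alg}. The flow $\psi$ handles the case in which some of the outgoing links of a vertex fail, and the flow $\varphi$ handles the case in which all of them do.

\begin{algorithm}[t]
\caption{Bias Synthesis on a 2-Connected Graph}\label{alg}
\begin{algorithmic}[1]
\State Let $p$ be the least prime with $p\ge5$ and $p\ge\min\{\Delta,2r+2\}$.
\State Find an st-numbering. Orient $e_0=(v_n,v_1)$ backward, and all other edges forward.
\State Set $\psi_{e_0}=0$. For $j=1,\dots,n-1$, distribute the $\psi$-inflow of $v_j$ over its outgoing edges by Lemma \ref{lem.split}.
\State Split each vertex $v$ into an edge $(v^-,v^+)$, with the incoming edges at $v^-$ and the outgoing edges at $v^+$. Take a nowhere-zero $\Z_6$-flow of the new graph, and let $\varphi$ be its restriction to $\EE$.
\State Return an integer circulation $\w$ with $\|\w\|<6p$, $\w\equiv\psi\pmod p$ and $\w\equiv\varphi\pmod 6$.
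\end{algorithmic}
\end{algorithm}

We can now prove Theorem \ref{thm.two}.
\begin{proof}
If $\Delta=2$, then $\G$ is a cycle and a unit flow around it suffices. Otherwise, Bertrand's postulate gives $6p\le12\min\{\Delta,2r+2\}$.

We check that the algorithm is well defined. The orientation is strongly connected, so every outdegree is between $1$ and $\Delta-1$, and Lemma \ref{lem.split} applies. Conservation of $\psi$ at $v_n$ follows from conservation at the other vertices. The split graph is also strongly connected, hence bridgeless, so $\varphi$ exists. The $\varphi$-outflow of each vertex $v$ is nonzero, as it equals the value on $(v^-,v^+)$. Finally, $(\psi,\varphi)$ is a $\Z_{6p}$-flow by the Chinese remainder theorem, so it lifts to $\w$.

Let $F$ be a fault set with $|F|\le r$. Let $F'$ be the one of $F$ and $\EE\setminus F$ that avoids $e_0$, and let $v$ be the earliest vertex that $F'$ touches. Then $v\neq v_n$, and the edges of $F'$ at $v$ form a nonempty set $X$ of outgoing edges. If $X$ contains all outgoing edges of $v$, then its $\varphi$-sum is nonzero. Otherwise, either $X$ or its complement among the outgoing edges lies in $F$, so its $\psi$-sum is nonzero by Lemma \ref{lem.split}. In both cases $(\partial_{F'}\w)_v$ is a nonzero integer, and $\|\partial_F\w\|=\|\partial_{F'}\w\|\ge1$.

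For the lower bound we use the standard ordering argument for zero-sum sequences \cite{Lambert,Plagne}. A circulation on $K_{2,\Delta}$ assigns numbers $a_1,\dots,a_\Delta$ with sum zero to the $\Delta$ paths between the two hubs. Suppose that $\sigma_r(\w)\ge1$, and let $M=\|\w\|$. Order the paths by taking a negative number next if the current partial sum is positive, and a positive number otherwise. All partial sums $s_0=0,s_1,\dots$ then lie in $(-M,M]$. Let $j=\min\{\lfloor r/2\rfloor,\Delta-1\}$. For $0\le i<i'\le j$, the paths $i+1,\dots,i'$ form a fault set of size at most $r$, whose imbalance has norm $|s_{i'}-s_i|$. Thus $s_0,\dots,s_j$ are pairwise at distance at least $1$, and $2M>j$. The last claim follows from the two bounds and from $A_r\ge1$.
\end{proof}

\begin{rem}
In a connected cubic graph, each fault set meets some vertex in one or two edges. Hence $\sigma_r(\w)=\min_e|\w_e|$ for all $r$. The statement that $A_r(\G)\le4$ for all 2-connected cubic graphs is therefore equivalent to Tutte's 5-flow conjecture \cite{Tutte}.
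\end{rem}

\section{Detection Amplitude of Complete Graphs}\label{sec.complete}
The graph $K_{2,\Delta}$ is only 2-connected, so one may hope that higher connectivity removes the dependence on $r$. In this section we show that on complete graphs the exponent drops from $1$ to $1/4$, and no further.

\begin{thm}\label{thm.complete}
There is an absolute constant $C$ such that
\[
A_r(K_n)\le C\min\{r^{1/4},n^{1/2}\}
\]
for all $n$ and $r$. Conversely, for every finite $r$ there is $n_0(r)$ such that $A_r(K_n)\ge r^{1/4}/15$ for all $n\ge n_0(r)$.
\end{thm}

\subsection{A Bias with One-Sided Rounding Errors}
The idea is to give each vertex a unit $g_v$, and to make the bias of each incident link almost an integer multiple of it. The rounding errors are of order $1/\lambda$ and all have the same sign. A vertex at which the failed links are balanced must then have either very few of them, or enough for the errors to add up to a full unit.

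Split the vertices of $K_n$ into classes $\V_0,\V_1,\V_2$, whose sizes $N_0,N_1,N_2$ differ by at most one. Class indices are taken modulo $3$. An edge is \emph{inner} if its ends are in the same class, and \emph{crossing} otherwise.

\begin{lem}\label{lem.constr}
There is $\lambda_0$ such that the following holds for all positive integers $n,J$ with $\lambda:=n/J\ge\lambda_0$. There are an orientation of $K_n$, a circulation $\w$, numbers $g_v\ge0.99$, integers $z_{ve}$ and reals $\e_{ve}$ such that
\begin{equation}\label{eq.round}
\E_{ve}\w_e=g_vz_{ve}-\e_{ve}\qquad\text{whenever } v\in e,
\end{equation}
and:
\begin{enumerate}
\item[i)] $\sum_{e\ni v}z_{ve}=J$ for every vertex $v$;
\item[ii)] crossing edges have $15\sqrt\lambda\le\w_e\le21\sqrt\lambda$, and $1.3/\lambda\le\e_{ve}\le1.7/\lambda$ at both ends;
\item[iii)] inner edges have $0.99\le\w_e\le21\sqrt\lambda$ and $\e_{ve}=0$ at both ends, and they contain no directed cycle.
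\end{enumerate}
\end{lem}
\begin{proof}
All asymptotics are for $\lambda\to\infty$, uniformly in $J$. Orient the crossing edges from $\V_i$ to $\V_{i+1}$. Let $\omega=\lceil\sqrt\lambda\rceil$ and
\begin{align*}
(P_0,P_1,P_2)&=(\omega,\ \omega,\ 2\omega+3),\\
(Q_0,Q_1,Q_2)&=(\omega+1,\ \omega+1,\ 2\omega-1).
\end{align*}
Then $P_0P_1P_2-Q_0Q_1Q_2=1$. Moreover, $P_i,Q_i\sim c_i\omega$, where $(c_0,c_1,c_2)=(1,1,2)$. Define
\begin{align*}
X_i=J\big(&N_iP_{i+1}P_{i-1}+N_{i-1}Q_{i-1}P_{i+1}\\&+N_{i+1}Q_{i-1}Q_{i+1}\big).
\end{align*}
Expanding the products gives
\begin{equation}\label{eq.X}
P_iX_i-Q_{i-1}X_{i-1}=JN_i,\qquad X_i\sim2n^2/c_i .
\end{equation}
We will give each edge a positive integer multiplicity $m_e$, so that the edges from $\V_i$ to $\V_{i+1}$ have total multiplicity $X_i$.

\emph{Step 1: inner edges.} Fix $i$, put $N=N_i$, and write $\V_i=\{v_1,\dots,v_N\}$. Orient the inner edges from lower to higher index. Give $(v_j,v_{j+1})$ a multiplicity $b_j\in\{1,\dots,P_i\}$, and all other inner edges multiplicity $1$. The total multiplicity of the inner edges leaving $\{v_1,\dots,v_j\}$ is $H_j=j(N-j)-1+b_j$ for $0<j<N$, and $H_0=H_N=0$. Let $I_j=\lfloor jX_{i-1}/N\rfloor$, and choose each $b_j$ so that
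\[
O_j=(Q_{i-1}I_j+jJ-H_j)/P_i
\]
is an integer. We have $O_0=0$, and $O_N=X_i$ by \eqref{eq.X}. For $v=v_j$, put $\iota_v=I_j-I_{j-1}$ and $o_v=O_j-O_{j-1}$. Then
\begin{equation}\label{eq.local}
P_io_v-Q_{i-1}\iota_v+(H_j-H_{j-1})=J .
\end{equation}
Now $\iota_v=X_{i-1}/N+O(1)$ and $H_j-H_{j-1}=O(n)$. By \eqref{eq.X} and \eqref{eq.local}, $o_v=X_i/N+O(n/\omega)$. As $X_i/N=\Theta(n)$,
\begin{equation}\label{eq.deg}
\frac{o_vN_i}{X_i}=1+O(1/\omega),\qquad \frac{\iota_vN_i}{X_{i-1}}=1+O(1/\omega).
\end{equation}

\emph{Step 2: crossing edges.} Consider the matrix with entries $o_u\iota_v/X_i$, for $u\in\V_i$ and $v\in\V_{i+1}$. Its row sums $o_u$ and column sums $\iota_v$ are integers, and its entries are $(18+o(1))/c_i$. By integrality of network flows, the entries can be rounded up or down to integers $m_{(u,v)}$ with the same row and column sums. These satisfy $16\le c_im_{(u,v)}\le20$.

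For $e=(u,v)$ from $\V_i$ to $\V_{i+1}$, set $z_{ue}=m_eP_i$ and $z_{ve}=-m_eQ_i$. For an inner edge, set $z_{ve}=\E_{ve}m_e$. Then \eqref{eq.local} is exactly i).

\emph{Step 3: the bias.} Let $\Phi=2n^2\omega$ and
\[
a_i=\frac{\Phi}{X_i}\sim c_i\omega,\qquad g_i=\frac{\Phi}{P_iX_i-JN_i/2}\sim1 .
\]
Put $g_v=g_i$ on $\V_i$. By \eqref{eq.X}, the last denominator also equals $Q_{i-1}X_{i-1}+JN_i/2$. Therefore
\begin{equation}\label{eq.err}
\begin{aligned}
g_iP_i-a_i&=\frac{g_iJN_i}{2X_i}\sim\frac{c_i}{12\lambda},\\
a_i-g_{i+1}Q_i&=\frac{g_{i+1}JN_{i+1}}{2X_i}\sim\frac{c_i}{12\lambda}.
\end{aligned}
\end{equation}
Define $\w^0_e=m_eg_i$ inside $\V_i$, and $\w_e^0=m_ea_i$ from $\V_i$ to $\V_{i+1}$. For $\w^0$, the errors defined by \eqref{eq.round} vanish on inner edges. On crossing edges they are $m_e$ times the quantities in \eqref{eq.err}, so they lie between $(4/3-o(1))/\lambda$ and $(5/3+o(1))/\lambda$.

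It remains to correct $\w^0$ to a circulation. For $v\in\V_i$, property i) and \eqref{eq.err} give
\[
\beta_v:=(\E\w^0)_v=g_iJ\Big(1-\frac{o_vN_i}{2X_i}-\frac{\iota_vN_i}{2X_{i-1}}\Big).
\]
These numbers sum to zero over each class, and are $O(J/\omega)$ by \eqref{eq.deg}. For every crossing edge $e=(u,v)$ with $u\in\V_i$, let $\w_e=\w_e^0-\beta_u/N_{i+1}$, and keep $\w_e=\w^0_e$ on inner edges. This lowers the outflow of $u$ by $\beta_u$ and changes no inflow, so $\w$ is a circulation. Each value changes by $O(J/(\omega n))=o(1/\lambda)$. Hence ii) and iii) hold for large $\lambda$.
\end{proof}

\begin{lem}\label{lem.rigid}
Let $\w$ be as in Lemma \ref{lem.constr}. Let $F\ne\emptyset$ satisfy $\|\partial_F\w\|\le1/20$, and put $z_v(F)=\sum_{e\in F,\,e\ni v}z_{ve}$. Then $z_v(F)\ge0$ for all $v$, the set $S=\{v:z_v(F)\ge1\}$ has more than $3\lambda/4$ elements, and $|F|>3\lambda^2/16$.
\end{lem}
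\begin{proof}
Let $\e_v=\sum_{e\in F,\,e\ni v}\e_{ve}\ge0$. By \eqref{eq.round}, $(\partial_F\w)_v=g_vz_v(F)-\e_v$, so the integer $z_v(F)$ is nonnegative. The entries of $\partial_F\w$ sum to zero, and therefore
\begin{equation}\label{eq.leak}
\sum_{v\notin S}\e_v=\sum_{v\in S}(\partial_F\w)_v\le|S|/20 .
\end{equation}
If $S$ were empty, then $F$ would have no crossing edges. It would be acyclic, and its imbalance at a source would be at least $0.99$. Thus $S\ne\emptyset$.

Each $v\in S$ has $\e_v\ge0.94$, so it meets at least $0.94\lambda/1.7>0.55\lambda$ crossing edges of $F$. By \eqref{eq.leak}, at most $\lambda|S|/26<0.04\lambda|S|$ crossing edges of $F$ have an end outside $S$. Hence more than $\lambda|S|/4$ of them have both ends in $S$. A tripartite graph on $S$ has at most $|S|^2/3$ edges, so $|S|>3\lambda/4$ and $|F|>3\lambda^2/16$.
\end{proof}

We now prove the upper bound of Theorem \ref{thm.complete}.
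\begin{proof}
Let $n\ge\lambda_0$, and take $J=1$. Suppose that a fault set $F$ has $\|\partial_F\w\|\le1/20$. Then Lemma \ref{lem.rigid} applies to both $F$ and $\EE\setminus F$. Since $z_v(F)+z_v(\EE\setminus F)=1$, the two sets $S$ are disjoint. This is impossible, as both have more than $3n/4$ elements. Thus $A_\infty(K_n)\le420\sqrt n$. Theorem \ref{thm.two} covers $n<\lambda_0$, so $A_r(K_n)=O(\sqrt n)$ for all $n$ and $r$.

For finite $r$, let $\lambda_1=\max\{\lambda_0,3\sqrt r\}$. If $n<\lambda_1$, the bound just proved is $O(r^{1/4})$. Otherwise take $J=\lfloor n/\lambda_1\rfloor$, so that $\lambda_1\le\lambda\le2\lambda_1$. As $3\lambda^2/16>r$, Lemma \ref{lem.rigid} gives $\sigma_r(\w)>1/20$. Hence $A_r(K_n)\le420\sqrt{2\lambda_1}=O(r^{1/4})$.
\end{proof}

\subsection{A Matching Lower Bound}
Let $\w$ be a circulation on $K_n$ with $\sigma_r(\w)\ge1$, and let $M=\|\w\|$. Orient the edges so that $1\le\w_e\le M$. Denote by $\nu$ the largest number of edge-disjoint directed triangles in the resulting tournament. Denote by $\chi$ the \emph{peak-to-average ratio} of $\w$, i.e., $M$ divided by the average of the $|\w_e|$.

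\begin{lem}\label{lem.tri}
$\nu\ge(n^2-1)/(48M)$ and $\nu\ge(n-1)^2/(192\chi^2)$.
\end{lem}
\begin{proof}
A digraph with no directed cycle of length at most three, and with $t$ nonadjacent pairs of vertices, can be made acyclic by deleting at most $t$ edges \cite[1.1]{CSS}. Apply this after deleting the $3\nu$ edges of a maximum family of triangles. We obtain an ordering of the vertices with at most $6\nu$ backward edges. Across each of the $n-1$ cuts of the ordering, the forward and backward flows are equal, so the total weight is at most $12\nu M$. The middle cut has at least $(n^2-1)/4$ edges, which proves the first bound.

Let $W=\sum_e\w_e$, and let the length of an edge be the number of cuts it crosses. There are at most $n$ edges of each length, so the edges longer than $W/(2nM)$ weigh at least $W/2$ in total. Summing over the cuts gives $12\nu Mn\ge W^2/(4nM)$. Substituting $W=Mn(n-1)/(2\chi)$ proves the second bound.
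\end{proof}

The next lemma is a form of Dirichlet's approximation theorem.
\begin{lem}\label{lem.dir}
Let $w_0,w_1,w_2\in[1,M]$ and $\e_1,\e_2\in(0,1/2]$. There are positive integers $\alpha_0,\alpha_1,\alpha_2\le8M^2/(\e_1\e_2)$ such that $|\alpha_0w_0-\alpha_jw_j|\le\e_j$ for $j=1,2$.
\end{lem}
\begin{proof}
Let $R_j=\lceil w_j/\e_j\rceil\le2w_j/\e_j$. By the pigeonhole principle, some $1\le\alpha_0\le R_1R_2$ makes $\alpha_0w_0/w_j$ lie within $1/R_j$ of an integer $\alpha_j$, for both $j=1,2$. As $\alpha_0w_0\ge1$, we have $0<\alpha_j\le2\alpha_0w_0/w_j$, and the bounds follow.
\end{proof}

We now prove the lower bound of Theorem \ref{thm.complete}. It uses a weighted version of the fact that tournaments far from being transitive contain blow-ups of a directed triangle \cite{FS}.
\begin{proof}
Suppose that $1\le M\le M_0:=r^{1/4}/15$. Put $B=\lfloor128M_0^2\rfloor$, so that $3B^2\le r$. Divide $[1,M_0]$ into finitely many intervals of length at most $1/(8B)$. Below, the constants in $\Omega(\cdot)$ depend only on $r$.

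By Lemma \ref{lem.tri}, there are intervals $I_0,I_1,I_2$ and $\Omega(n^2)$ edge-disjoint directed triangles whose weights lie in these intervals, in this cyclic order. A random partition of $\V$ shows that there are parts $U_0,U_1,U_2$ such that at least $1/27$ of these triangles have their $j$-th edge going from $U_j$ to $U_{j+1}$, for each $j$. Let $\mathcal H$ be the union of the latter triangles.

An $n$-vertex graph with $\Omega(n^2)$ edge-disjoint triangles has $\Omega(n^3)$ triangles, by the triangle removal lemma \cite{RS}. For large $n$, a 3-uniform hypergraph with $\Omega(n^3)$ edges contains a complete tripartite hypergraph with parts of size $B$ \cite{Erdos}. Hence, for $n\ge n_0(r)$, there are sets $U_j'\subseteq U_j$ of size $B$ such that all edges between $U'_j$ and $U'_{j+1}$ lie in $\mathcal H$. They all point to $U'_{j+1}$ and have weights in $I_j$.

Apply Lemma \ref{lem.dir}, with $\e_1=\e_2=1/4$, to the weights of one triangle on these sets. We get $\alpha_0,\alpha_1,\alpha_2\le B$. Let $F$ consist of an $\alpha_j$-regular bipartite graph between $U'_j$ and $U'_{j+1}$, for each $j$. Its imbalance at any vertex is at most $1/2+2B/(8B)<1$ in absolute value. Since $0<|F|\le3B^2\le r$, and $r<|\EE|$ for large $n$, this contradicts $\sigma_r(\w)\ge1$.
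\end{proof}

\begin{cor}
For every finite $r$ and all sufficiently large $n$, an integer circulation on $K_n$ with $\sigma_r(\w)>0$ has $\|\w\|>\sqrt{r/3}$.
\end{cor}
\begin{proof}
Suppose that $M\le\sqrt{r/3}$, and repeat the argument with $I_j=\{w_j\}$ and $B=\lfloor\sqrt{r/3}\rfloor$. Choose $w_1,w_2,w_0$ vertices from $U_0',U_1',U_2'$, respectively. The complete tripartite graph on them has zero imbalance and at most $3M^2\le r$ edges.
\end{proof}

\subsection{An Unrestricted Number of Faults}
The threshold $n_0(r)$ above is very large, so Theorem \ref{thm.complete} gives only slow growth of $A_\infty(K_n)$. A polynomial bound needs a different argument. Instead of finding many edges with nearly equal weights, we find many disjoint sets of edges with nearly equal imbalances.

\begin{prop}\label{prop.sun}
There is an absolute constant $C_0$ such that for large $n$, if $\sigma_\infty(\w)\ge1$ and $M\le n$, then $\nu\le C_0Mn^{3/2}\lceil\log_2n\rceil^{7/2}$.
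\end{prop}
The proof is given in the appendix.

\begin{thm}\label{thm.all}
There is an absolute constant $c>0$ such that for large $n$, every circulation on $K_n$ with $\sigma_\infty(\w)\ge1$ satisfies
\[
\|\w\|\ge c\,\max\Big\{\frac{n^{1/4}}{(\log n)^{7/4}},\ \frac{n^{1/2}}{\chi^2(\log n)^{7/2}}\Big\}.
\]
Moreover, there is such a circulation with $\|\w\|\le420\sqrt n$ and $\chi\le3$.
\end{thm}
\begin{proof}
The lower bound is trivial if $M>n$. Otherwise, combine Proposition \ref{prop.sun} with the two bounds of Lemma \ref{lem.tri}. For the last claim, take $20$ times the circulation of Lemma \ref{lem.constr} with $J=1$. At least two thirds of the edges are crossing, so $\chi\le21/10$.
\end{proof}

\section{Case Study: Two Hubs\\ Connected by Relays}\label{sec.case}
Consider two hub agents that communicate through $\Delta$ relay agents, so that $\G=K_{2,\Delta}$, and allow any number of faults. Suppose that $\Delta=2M-1$ for an integer $M\ge2$. Send $M$ units along each of $M-1$ paths, and return $M-1$ units along each of the other $M$ paths. A fault set containing exactly one edge of some path is unbalanced at its relay. Any other fault set is unbalanced at the hubs, because $M$ and $M-1$ are coprime. Together with Theorem \ref{thm.two}, this gives
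\[
(\Delta-1)/2\le A_\infty(K_{2,\Delta})\le(\Delta+1)/2 .
\]
Algorithm 1 of \cite{SZ} instead chooses a Gaussian combination of a basis of $\ker\E$. For an orthonormal basis, the margin behaves like the optimum of a random number partitioning problem \cite{KKLO}.

\begin{prop}\label{prop.gauss}
Let $\w$ be a standard Gaussian vector in the cycle space of $K_{2,\Delta}$. With probability tending to $1$ as $\Delta\to\infty$, we have $\sigma_\infty(\w)\le1.9^{-\Delta}\|\w\|$.
\end{prop}
The proof is given in the appendix. Consider now an unloaded network satisfying Assumptions \ref{as.1} and \ref{as.2}, with $\rho$ and $\kappa$ fixed and a fixed limit on the amplitude. By Proposition \ref{prop.red}, the designed bias tolerates noise of order $1/\Delta$. With high probability, the rescaled Gaussian bias tolerates only exponentially small noise, whichever monitor is used.

\section{Conclusion}
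We studied the amplitude that a constant bias in the cycle space needs in order to reveal link faults under bounded sensor noise. For $r$ faults, its worst-case order on 2-connected graphs is $\min\{r,\Delta\}$, and its order on sufficiently large complete graphs is $r^{1/4}$. For an unrestricted number of faults on $K_n$, we proved the lower bound $n^{1/4-o(1)}$ and the upper bound $O(n^{1/2})$, and closed the gap only for biases with a small peak-to-average ratio. We expect that $1/2$ is the correct exponent in general. It also remains open whether the linear worst case persists for 3-connected graphs.

\begin{thebibliography}{99}
\bibitem{Rahimian} M. A. Rahimian and V. M. Preciado, ``Detection and isolation of failures in directed networks of LTI systems,'' arXiv:1408.3164, 2014.
\bibitem{Zhang} Y. Zhang, Y. Xia, J. Zhang, and J. Shang, ``Generic detectability and isolability of topology failures in networked linear systems,'' arXiv:2005.04687, 2020.
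\bibitem{Fattore} G. Fattore and M. E. Valcher, ``On the discernibility of topology changes in networked LTI systems,'' arXiv:2610.33304, 2026.
\bibitem{SZ} M. Sharf and D. Zelazo, ``Monitoring link faults in nonlinear diffusively-coupled networks,'' arXiv:1908.03588, 2019.
\bibitem{Tutte} W. T. Tutte, ``A contribution to the theory of chromatic polynomials,'' \emph{Canad. J. Math.}, vol. 6, pp. 80--91, 1954.
\bibitem{Seymour} P. D. Seymour, ``Nowhere-zero 6-flows,'' \emph{J. Combin. Theory Ser. B}, vol. 30, pp. 130--135, 1981.
\bibitem{Lambert} J.-L. Lambert, ``Une borne pour les g\'en\'erateurs des solutions enti\`eres positives d'une \'equation diophantienne lin\'eaire,'' \emph{C. R. Acad. Sci. Paris S\'er. I}, vol. 305, pp. 39--40, 1987.
\bibitem{Plagne} A. Plagne and S. Tringali, ``The Davenport constant of a box,'' arXiv:1405.4363, 2014.
\bibitem{Lukotka} R. Luko\v{t}ka, ``A linear bound on the rich flow number for graphs with a given maximum degree,'' arXiv:2601.16104, 2026.
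\bibitem{BZA} M. B\"urger, D. Zelazo, and F. Allg\"ower, ``Duality and network theory in passivity-based cooperative control,'' \emph{Automatica}, vol. 50, pp. 2051--2061, 2014.
\bibitem{LEC} A. Lempel, S. Even, and I. Cederbaum, ``An algorithm for planarity testing of graphs,'' in \emph{Theory of Graphs (Rome, 1966)}, pp. 215--232, 1967.
\bibitem{CSS} M. Chudnovsky, P. Seymour, and B. Sullivan, ``Cycles in dense digraphs,'' \emph{Combinatorica}, vol. 28, pp. 1--18, 2008.
\bibitem{FS} J. Fox and B. Sudakov, ``Unavoidable patterns,'' \emph{J. Combin. Theory Ser. A}, vol. 115, pp. 1561--1569, 2008.
\bibitem{RS} I. Z. Ruzsa and E. Szemer\'edi, ``Triple systems with no six points carrying three triangles,'' in \emph{Combinatorics (Keszthely, 1976)}, vol. II, pp. 939--945, 1978.
\bibitem{Erdos} P. Erd\H{o}s, ``On extremal problems of graphs and generalized graphs,'' \emph{Israel J. Math.}, vol. 2, pp. 183--190, 1964.
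\bibitem{KKLO} N. Karmarkar, R. M. Karp, G. S. Lueker, and A. M. Odlyzko, ``Probabilistic analysis of optimum partitioning,'' \emph{J. Appl. Probab.}, vol. 23, pp. 626--645, 1986.
\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu, and J. Zhang, ``Improved bounds for the sunflower lemma,'' in \emph{Proc. 52nd ACM STOC}, pp. 624--630, 2020.
\bibitem{BCW} T. Bell, S. Chueluecha, and L. Warnke, ``Note on sunflowers,'' arXiv:2009.09327, 2020.
\bibitem{ES} P. Erd\H{o}s and A. S\'ark\"ozy, ``Arithmetic progressions in subset sums,'' \emph{Discrete Math.}, vol. 102, pp. 249--264, 1992.
\end{thebibliography}

\appendix
We first prove Proposition \ref{prop.sun}. A \emph{sunflower} is a family of sets whose pairwise intersections are all equal. Removing this common intersection leaves its \emph{petals}. We use the sunflower lemma of \cite{ALWZ} in the form of \cite[Theorem 1]{BCW}: there is a constant $C_1\ge4$ such that for all $L,s\ge2$, any family of at least $(C_1L\log s)^s$ distinct $s$-element sets contains a sunflower with $L$ petals. The use of sunflowers to find disjoint sets with equal sums is due to Erd\H{o}s and S\'ark\"ozy \cite{ES}.

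\begin{proof}
Let $\ell=\lceil\log_2n\rceil$ and $s=4n\ell^2$, and suppose that $\nu>C_0Mn^{3/2}\ell^{7/2}$. Fix $\nu$ edge-disjoint directed triangles, and let $d_v\le n/2$ be the number of them that contain $v$. As $\sum_vd_v=3\nu$, at most $\nu/2$ pairs $\{u,v\}$ have $d_ud_v>9\nu$. Each pair lies in at most one triangle. Hence a family $\T$ of at least $\nu/2\ge s$ of the triangles contains no such pair.

\emph{Step 1: light subfamilies.} Put $t_v=12sd_v/\nu+2\ell$. Call a subfamily of $\T$ \emph{light} if each vertex $v$ lies in fewer than $t_v$ of its triangles. For $j=\lceil t_v\rceil$, a uniformly random $s$-element subfamily has at least $j$ triangles at $v$ with probability at most
\[
\binom{d_v}{j}\Big(\frac{2s}{\nu}\Big)^j\le\Big(\frac{2\mathrm{e}\,sd_v}{\nu j}\Big)^j\le2^{-j}\le n^{-2}.
\]
Thus at least $\frac12(\nu/2s)^s$ subfamilies of size $s$ are light. If $u$ and $v$ share a triangle of $\T$, then, using $\nu\le n^2$,
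\[
t_ut_v\le\frac{1296s^2}{\nu}+\frac{24\ell sn}{\nu}+4\ell^2=O(s^2/\nu).
\]

\emph{Step 2: balancing each triangle.} Name the vertices of $T\in\T$ as $u,v,v'$, where $t_{v'}$ is the smallest. Apply Lemma \ref{lem.dir} to the weights of $uv$, $uv'$ and $vv'$, with $\e_1=1/(4t_u)$ and $\e_2=1/(4t_v)$. We get positive integers $\alpha_e=O(M^2s^2/\nu)$ such that
\begin{equation}\label{eq.tri}
\Big|\sum_{e\in T}\alpha_e\w_e\E_{xe}\Big|\le\frac1{2t_x}\qquad\text{for } x=u,v,v'.
\end{equation}
Let $B\ge2$ be the least integer for which $L=2^B-1$ is at least every $\alpha_e$. Then $L=O(M^2s^2/\nu)$, and
\[
sL\log s=O(M^2n^3\ell^7/\nu)=O(\nu/C_0^2).
\]
We may therefore fix $C_0$ so that
\begin{equation}\label{eq.room}
\nu\ge8C_1sL\log s .
\end{equation}
In particular, $L\le n$ and $B\le\ell+1$.

\emph{Step 3: a sunflower.} For $\mathcal S\subseteq\T$ and $0\le j<B$, let $F_j(\mathcal S)$ be the set of edges $e$ in triangles of $\mathcal S$ for which the $j$-th binary digit of $\alpha_e$ is $1$. The $B$ vectors $\partial_{F_j(\mathcal S)}\w$ have $nB$ entries in total, all in $[-n^2,n^2]$. Divide this range into at most $9n^3$ intervals of length at most $1/(4L)$, and record the interval containing each entry. For large $n$, there are at most $(9n^3)^{n(\ell+1)}\le2^s$ possible records. By Step 1 and \eqref{eq.room}, at least $(\nu/8s)^s\ge(C_1L\log s)^s$ light subfamilies of size $s$ have the same record.

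These subfamilies contain a sunflower. Its petals $\mathcal P_1,\dots,\mathcal P_L$ are nonempty, pairwise disjoint and light. The common intersection contributes the same imbalance to each member of the sunflower, so for all $j$ and $l$,
\begin{equation}\label{eq.same}
\|\partial_{F_j(\mathcal P_l)}\w-\partial_{F_j(\mathcal P_1)}\w\|\le1/(4L).
\end{equation}

\emph{Step 4: the fault set.} Let $F$ be the union of the sets $F_{\lfloor\log_2l\rfloor}(\mathcal P_l)$ for $l=1,\dots,L$. These sets are disjoint, and the digit $j$ is used by exactly $2^j$ petals. By \eqref{eq.same}, $\partial_F\w$ is within $1/4$ of
\[
\sum_{j<B}2^j\,\partial_{F_j(\mathcal P_1)}\w=\sum_{T\in\mathcal P_1}\sum_{e\in T}\alpha_e\w_e\E_e .
\]
The right-hand side has norm at most $1/2$, by \eqref{eq.tri} and lightness of $\mathcal P_1$. Thus $\|\partial_F\w\|\le3/4$.

It remains to check that $F$ is a fault set. By \eqref{eq.room}, $|F|\le3sL<\nu\le|\EE|$. Some $F_j(\mathcal P_1)$ is nonempty, and as it is a fault set, its imbalance has norm at least $1$. By \eqref{eq.same}, $F_j(\mathcal P_{2^j})$ is then nonempty too, and so is $F$. This contradicts $\sigma_\infty(\w)\ge1$.
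\end{proof}

We now prove Proposition \ref{prop.gauss}, by the second moment method as in \cite{KKLO}.
\begin{proof}
The values on the paths are distributed as $a_i=(\xi_i-\bar\xi)/\sqrt2$, where the $\xi_i$ are independent standard Gaussians and $\bar\xi$ is their average. Let $h=\lfloor\Delta/2\rfloor$, and consider the $N=\binom{\Delta-1}{h-1}$ sets $S$ of $h$ paths that include the first path. The sum $\sum_{i\in S}a_i$ has standard deviation $O(\sqrt\Delta)$. Let $Z_S$ be this sum normalized to unit variance. The correlation of $Z_S$ and $Z_{S'}$ is
\[
\varrho=\frac{|S\cap S'|-h^2/\Delta}{h-h^2/\Delta}.
\]
For $S\ne S'$ we have $1\le|S\cap S'|\le h-1$, so $1-\varrho^2\ge1/\Delta$. By Hoeffding's bound for the hypergeometric distribution, the fraction of pairs with $|\varrho|>\Delta^{-1/4}$ is $\exp(-\Omega(\sqrt\Delta))$. Hence the average of $(1-\varrho^2)^{-1/2}$ over distinct pairs is $1+o(1)$.

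Let $Y$ count the sets with $|Z_S|\le t:=1.95^{-\Delta}$. Then $\mathbf{E}Y\sim2tN/\sqrt{2\pi}\to\infty$. The joint density of $(Z_S,Z_{S'})$ is at most $1/(2\pi\sqrt{1-\varrho^2})$, so $\mathbf{E}[Y(Y-1)]\le(1+o(1))(\mathbf{E}Y)^2$. By Chebyshev's inequality, $Y>0$ with probability tending to $1$. The paths of a set counted by $Y$ form a fault set whose imbalance has norm $O(t\sqrt\Delta)$. Since also $\|\w\|\ge1$ with probability tending to $1$, the claim follows.
\end{proof}

\end{document}
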